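# Reinforcement Learning in Exponential Family POMDPs without Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for partially observed Markov decision processes (POMDPs) usually require that observations reveal enough about the hidden state. We show that this requirement can be dropped when the hidden dynamics form an exponential family with $d$ unknown parameters. We assume a bounded parameter, a log-partition function with bounded curvature, and an observed return in $[0,1]$. The sensor is known but otherwise arbitrary, and the state and action spaces may be infinite.

For fixed $d$ and a fixed curvature bound, an optimistic algorithm has regret $\tilde O(H^{d/4}\sqrt T)$ over $T$ episodes of length $H$. When $\log T\le H\le T^{1/d}$, the minimax regret is $\sqrt T(H\log T)^{d/4}$ up to one factor of $\log T$. For Gaussian dynamics we determine the cost of partial observation in every dimension. With fixed Fisher information per episode, accuracy $\varepsilon$ takes $\varepsilon^{-2}\binom{d+k}{d}^{1+o(1)}$ episodes as $d\to\infty$ and $\varepsilon\to0$, where $k\sim2\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The proofs embed the parameter set in a Hilbert space in which the value of every policy is linear. The guarantees are statistical and assume a planning oracle.

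## 1 OBSERVABILITY IN REINFORCEMENT LEARNING

We study episodic reinforcement learning (RL) when the dynamics depend on an unknown $\theta^\star\in\mathbb R^d$ and the state is seen only through a sensor. Chowdhury, Gopalan and Maillard (2021) proposed exponential families as a model for such dynamics and proved $\sqrt T$ regret under full observation. Li et al. (2022) and Ouhamma et al. (2023) developed the fully observed model further. The first of these papers closes by asking whether the framework extends to richer information structures such as POMDPs. We answer this question for every sensor.

**Observability in POMDPs.** General POMDPs need a number of episodes exponential in the horizon (Krishnamurthy et al., 2016). Most positive results therefore restrict the sensor. They assume that:

- the observation operator has a stable inverse (Jin et al., 2020; Liu et al., 2022; Golowich et al., 2022; Uehara et al., 2022);
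- the state can be decoded from recent observations (Efroni et al., 2022); or
- the state is disclosed in hindsight (Lee et al., 2023).

The frameworks of Liu et al. (2023) and Chen et al. (2023) unify the first two cases through a conditioning constant. Conditions of this kind persist in recent work (Arora, 2026; Zhang et al., 2026). Kwon et al. (2024) avoid them when the hidden variable takes few values and stays fixed during an episode.

**Learning without Observability.** For an unrestricted sensor in our model, we know of two earlier approaches. Uniform exploration of action sequences costs a factor exponential in $H$ and needs finitely many actions (Kearns et al., 1999). Discretizing the parameter and running a bandit algorithm on the corresponding optimal policies gives regret of order $T^{(d+1)/(d+2)}$. Recovering the state first can be very slow: even with linear dynamics, learning a decoder from noisy observations may have only a logarithmic rate (Mhammedi et al., 2020).

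**Hidden Bilinear Exponential Families.** All spaces are standard Borel, and the state may include a clock. The hidden state evolves by

$$P_\theta(ds'|s,a)=\exp\big(\theta^\top\xi(s,a,s')-Z_{s,a}(\theta)\big)\,P_0(ds'|s,a),\tag{1}$$

where the kernel $P_0$ and the statistic $\xi$ are known. The bilinear model of Chowdhury et al. (2021) is the case $\xi_i=\psi(s')^\top A_i\varphi(s,a)$.

**Assumption 1.** We have $\|\theta^\star\|\le1$. For some $B>0$ and all $(s,a)$, the function $Z_{s,a}$ is finite and satisfies $\nabla^2Z_{s,a}\preceq B^2\,\mathrm{Id}$ on $\{\|\theta\|<2\}$.

After a linear change of parameter, the hypotheses of Chowdhury et al. (2021) imply Assumption 1 with $B^2=\beta B_{\varphi,\mathbb A}B_{\mathbb A}^2$ in their notation. We do not use their lower bound on the curvature. We call the dynamics *Gaussian* if every $Z_{s,a}$ is quadratic, that is, if $\xi$ has a possibly degenerate normal law.

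**Learning Model and Regret.** Each episode starts from a known state $s_1$. At step $h\le H$ the agent plays $a_h$, the state moves by (1), and the agent sees $o_{h+1}\sim O(\cdot|s_{h+1},a_h)$. The sensor $O$ is any known kernel. The return is a known function of the actions and observations, with values in $[0,1]$. For rewards in $[0,1]$ per step, multiply our upper bounds by $H$.

Let $\Pi$ be any set of policies that map observed histories to actions, and let $V_\theta^\pi$ be the expected return. If policy $\pi_t$ is used in episode $t$, the regret is

$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big(\sup_{\pi\in\Pi}V_{\theta^\star}^\pi-V_{\theta^\star}^{\pi_t}\Big).$$

To cover intermittent observation as well, we cut the episode into *blocks* of $w$ steps, the last possibly shorter. We suppose that the state is observed at the start of each block. **Taking $w=H$ imposes no condition on the sensor.** We write

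$$J=\lceil H/w\rceil,\qquad I=wB^2,\qquad L=\log\big(3JT(1+I)\big),\qquad D_k=\binom{d+k}{d}.$$

Thus $I$ bounds the Fisher information of a hidden block. Since $D_k=\prod_{i\le k}(1+d/i)$,

$$D_k^{1/k}\ \text{ is non-increasing in }k.\tag{2}$$

The constants $c,C>0$ are absolute unless stated otherwise.

**Outline and Contribution.** Section 2 shows that one feature map of the *parameter* linearizes the values of all policies under all sensors (Theorem 1). Section 3 derives the regret bound (Theorem 2). It then determines the minimax rate in fixed dimension (Theorem 3) and, for Gaussian dynamics, in every dimension (Theorem 4). It also treats posterior sampling and non-adaptive exploration (Theorem 5). Section 4 gives examples, and Sections 5 and 6 contain the remaining proofs.

## 2 EXPONENTIAL FAMILIES AS FUNCTIONS OF THE PARAMETER

Run any policy from any state for at most $w$ steps, and let $g\in[-1,1]$ be a function of the outcome. We call $F(\theta)=\mathbb E_\theta[g]$ a *test function*.

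An *embedding* of rank $D$, error $\varrho$ and size $K$ is a map $\Phi$ from the unit ball into a real Hilbert space with three properties:

1. Every test function equals $\langle f,\Phi(\cdot)\rangle$ for some $f$ with $\|f\|\le1$.
2. Every $\Phi(\theta)$ is within distance $\varrho$ of a fixed subspace of dimension at most $D$.
3. Every $\Phi(\theta)$ satisfies $\|\Phi(\theta)\|^2\le K$.

**Theorem 1 (Embedding of the parameter).** *Let Assumption 1 hold and let $k\ge1$.*

*(a) For every $0<\delta\le1/(2+2B)$ there is an embedding of rank $2D_k$ with*

$$\varrho^2=8e^{3I\delta^2}\sum_{j>k}D_j^3e^{-2j\delta},\qquad K=2D_ke^{3I\delta^2}+\varrho^2 .$$

*(b) For Gaussian dynamics there is an embedding of rank $D_k$ with $\varrho^2=\sum_{j>k}I^j/j!$ and $K=e^I$.*

The embeddings do not depend on the features, the sensor or the policy. Part (a) follows Bernstein's principle that analytic functions are well approximated by polynomials. The exponential family supplies the key estimate: an imaginary shift of size $\delta$ costs a factor $e^{O(w\delta^2)}$, so the degree needed grows like $\sqrt w$.

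*Proof of (a).* Put $m_{s,a}(z)=\int e^{z^\top\xi}P_0(ds'|s,a)$. Let $z=x+iy$ with $\|x\|<2$ and $B\|y\|<\sqrt2$. Since $\cos u\ge1-u^2/2$,

$$\frac{|m_{s,a}(z)|}{m_{s,a}(x)}=\big|\mathbb E_x\,e^{iy^\top(\xi-\mathbb E_x\xi)}\big|\ge1-\frac{B^2\|y\|^2}{2}>0 .$$

Extend a test function by $F(z)=\mathbb E_0\big[g\prod_he^{z^\top\xi_h}/m_{s_h,a_h}(z)\big]$. The modulus of the product is at most $(1-B^2\|y\|^2/2)^{-w}$ times the likelihood ratio at $x$, which has mean one. The integrand is holomorphic with locally bounded $L^1$ norm, so $F$ is holomorphic. Moreover,

$$|F(z)|\le M:=e^{3I\delta^2/2}\qquad\text{when }\|x\|<2,\ \|y\|\le\sinh\delta .\tag{3}$$

Here we used $\sinh\delta\le1.05\,\delta$ and $-\log(1-u)\le2u$ for $0\le u\le1/2$.

View $F$ as a function on the sphere $S^d\subset\mathbb R^{d+1}$ that ignores the last coordinate. Let $(Y_{j,l})_{l\le n_j}$ be the spherical harmonics of degree $j$, orthonormal for the uniform probability measure. Let $G_j$ be the associated Gegenbauer polynomial, normalized by $G_j(1)=1$. Define

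$$S_\phi F(u)=\mathbb E_vF(u\cos\phi+v\sin\phi),$$

where $v$ is a uniform unit vector orthogonal to $u$. We use the following classical facts (Atkinson and Han, 2012).

- The addition formula gives $\sum_lY_{j,l}^2=n_j$, and $\sum_{j\le k}n_j\le2D_k$.
- For real $\phi$, the Funk–Hecke formula gives $\langle S_\phi F,Y_{j,l}\rangle=G_j(\cos\phi)\langle F,Y_{j,l}\rangle$.
- Laplace's formula gives $G_j(\cosh\delta)=\mathbb E\big(e^\delta X+e^{-\delta}(1-X)\big)^j$, where $X\sim\mathrm{Beta}(\frac{d-1}2,\frac{d-1}2)$. For $d=1$, $X$ is a fair bit.

The last formula implies $G_j(\cosh\delta)\ge1$. It also implies

$$G_j(\cosh\delta)\ge e^{j\delta}\,\mathbb EX^j\ge\frac{e^{j\delta}}2\prod_{1\le i<j}\frac i{i+d}\ge\frac{e^{j\delta}}{2D_j}.\tag{4}$$

For complex $\phi$, the real and imaginary parts of $u\cos\phi+v\sin\phi$ have norms $\cosh(\mathrm{Im}\,\phi)$ and $|\sinh(\mathrm{Im}\,\phi)|$. The Funk–Hecke identity therefore continues analytically to $\phi=i\delta$, where $|S_{i\delta}F|\le M$ by (3). Bessel's inequality gives

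$$\sum_{j,l}G_j(\cosh\delta)^2\langle F,Y_{j,l}\rangle^2\le M^2 .$$

Set $\bar\theta=(\theta,\sqrt{1-\|\theta\|^2})$ and $\Phi(\theta)_{j,l}=MY_{j,l}(\bar\theta)/G_j(\cosh\delta)$. The coordinates of degree $j$ have total squared norm $M^2n_j/G_j(\cosh\delta)^2$. By (4) and $n_j\le2D_j$, this gives the stated error and size. It also shows that the harmonic series of $F$ converges uniformly. Hence $F=\langle f,\Phi\rangle$ with $f_{j,l}=G_j(\cosh\delta)\langle F,Y_{j,l}\rangle/M$, and $\|f\|\le1$. ∎

*Proof of (b).* At each $(s,a)$ we have $\xi\sim\mathcal N(\mu+\Sigma\theta,\Sigma)$ for some $\mu$ and some $\Sigma\preceq B^2\mathrm{Id}$. Given $Y\sim\mathcal N(\theta,B^{-2}\mathrm{Id})$, we can generate $\xi$ without knowing $\theta$, as $\mu+\Sigma Y+\mathcal N(0,\Sigma-\Sigma^2/B^2)$. The law of $s'$ given $\xi$ does not depend on $\theta$.

A whole block can thus be simulated from $w$ independent copies of $Y$. Their mean is sufficient, so every test function has the form

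$$F(\theta)=\mathbb E\,r(X),\qquad X\sim\mathcal N(\sqrt I\,\theta,\mathrm{Id}),\quad|r|\le1 .\tag{5}$$

Work in $L^2(\mathcal N(0,\mathrm{Id}))$ and let $\Phi(\theta)(x)=\exp(\sqrt I\theta^\top x-I\|\theta\|^2/2)$. Then $F=\langle r,\Phi\rangle$. The Hermite component of $\Phi(\theta)$ of degree $j$ has squared norm $(I\|\theta\|^2)^j/j!$. The polynomials of degree at most $k$ form a space of dimension $D_k$. ∎

## 3 REGRET MINIMIZATION WITH AN ARBITRARY SENSOR

### 3.1 Optimistic Algorithm

We use optimistic maximum likelihood (Liu et al., 2022). The embedding enters only the analysis.

Let $\Theta_0$ be a net of the unit ball with radius $(JT(1+I))^{-2}$ and at most $e^{2dL}$ points. Let $\ell_t(\theta)$ be the log-likelihood of the observations made before episode $t$. Let $\pi_\theta\in\Pi$ be a $1/T$-optimal policy for $\theta$.

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Form $\Theta_t=\{\theta\in\Theta_0:\ \ell_t(\theta)\ge\max_{\Theta_0}\ell_t-3dL\}$.
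> 2. Choose $\theta_t\in\arg\max_{\theta\in\Theta_t}V_\theta^{\pi_\theta}$.
> 3. Run $\pi_t=\pi_{\theta_t}$ for one episode.

**Theorem 2 (Regret for every sensor).** *Let Assumption 1 hold.*

*(a) With $k=\lceil8\max\{2(1+B)L,\sqrt{IL}\}\rceil$, Algorithm 1 satisfies*

$$\mathcal R(T)\le CJL\sqrt{d\,D_k\,T}.$$

*(b) For Gaussian dynamics it satisfies, for every $k\ge1$,*

$$\mathcal R(T)\le CJ\Big(\sqrt{dL(L+I)D_kT}+T\Big(\sum_{j>k}I^j/j!\Big)^{1/2}\Big).$$

For fixed $d$ and $B$, part (a) is $\tilde O(Jw^{d/4}\sqrt T)$. With $w=H$ it is $\tilde O(H^{d/4}\sqrt T)$. Neither the state nor $\theta^\star$ needs to be identifiable.

**Remark 1.** No fixed order of smoothness in $\theta$ would suffice. Bumps of width $\Delta$ and height of order $\Delta^m$ have bounded derivatives up to order $m$. Using them as the reward means of about $\Delta^{-d}$ actions gives regret $\Omega(T^{(d+m)/(d+2m)})$, by inequality (8) below.

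**On the Dependency on $H$.** Take $w=H$, so that $I=HB^2$. Let $\mathcal R^\star(T)$ be the minimax regret over $\|\theta^\star\|\le1$, for the worst model with given $(d,B,H)$.

**Theorem 3 (Minimax regret in fixed dimension).** *Fix $d$ and $B$. There are $c,C>0$, depending only on them, such that for all large $T$ and all $\log T\le H\le T^{1/d}$,*

$$c\,\sqrt T\,(H\log T)^{d/4}\ \le\ \mathcal R^\star(T)\ \le\ C\,\sqrt T\,(H\log T)^{d/4}\,\log T .$$

*The lower bound holds for a Gaussian random walk with unknown drift and a one-bit sensor.*

**On the Dependency on $d$.** Keep $w=H$ and restrict to Gaussian dynamics. Let $T^\star(\varepsilon)$ be the least $T$ for which the minimax regret of this class is at most $\varepsilon T$. Write $\ell=\log(1/\varepsilon)$.

**Theorem 4 (Gaussian dynamics in every dimension).**

*(a) For all $d\ge2$, $I\ge1$ and $\varepsilon\le1/110$,*

$$c\,D_k^{\,c}\ \le\ \varepsilon^2\,T^\star(\varepsilon)\ \le\ D_k^{\,C},\qquad k=\Big\lceil I+\frac{\ell}{\log(e+\ell/I)}\Big\rceil .$$

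*(b) Fix $I\ge1$. As $d\to\infty$ and $\varepsilon\to0$, at any relative speed,*

$$T^\star(\varepsilon)=\varepsilon^{-2}D_k^{\,1+o(1)},\qquad k=\lceil2\ell/\log\ell\rceil .$$

At fixed accuracy and fixed $I$, polynomially many episodes in $d$ therefore suffice for every sensor. No bound is polynomial jointly in $d$ and $1/\varepsilon$.

**Remark 2.** It matters that Theorem 1 measures the error in Hilbert norm. A uniform approximation error would be multiplied by the square root of the rank (Lattimore et al., 2020), and the degree $k$ would then grow with $d$. The error term of Theorem 2(b) has no such factor.

**Complexity of Planning.** Algorithm 1 searches a net, evaluates marginal likelihoods and plans in known POMDPs. We make no claim about its running time.

### 3.2 Posterior Sampling and Non-Adaptive Exploration

Posterior sampling (Osband et al., 2013) draws $\theta_t$ from the posterior and runs $\pi_{\theta_t}$, which we take to be measurable in $\theta_t$. Let $\mathrm{TV}_\pi(\theta,\theta')$ be the total variation distance between the laws of the observed trajectory under $\pi$.

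**Theorem 5.** *Let Assumption 1 hold, and let $\overline{\mathcal R}$ be either bound of Theorem 2 that applies.*

*(a) For every prior on the unit ball, posterior sampling has Bayes regret at most $C\overline{\mathcal R}$.*

*(b) Let $w=H$. There are $T$ policies, chosen before any data are seen, such that the maximum likelihood estimate $\hat\theta\in\Theta_0$ computed from one run of each satisfies*

$$\mathbb E\sup_{\pi\in\Pi}\mathrm{TV}_\pi(\hat\theta,\theta^\star)\le C\overline{\mathcal R}/T .$$

A single batch of experiments thus evaluates all policies for all returns.

## 4 EXAMPLES OF PARTIALLY OBSERVED MODELS

### 4.1 Nonlinear systems with Gaussian noise

Let $s'=f(s,a)+W\varphi(s,a)+\sigma\zeta$, where $\zeta$ is standard normal, $\|\varphi\|\le1$, and the unknown matrix satisfies $\|W\|_F\le R$. Kakade et al. (2020) study such systems under full observation. The dynamics are Gaussian with $B=R/\sigma$, and $d$ is the number of entries of $W$.

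Both parts of Theorem 2 therefore hold for any known sensor. Examples include a quantizer, a projection on a few coordinates, and a camera with occlusions. No stability, controllability or regularity of $f$ and $\varphi$ beyond measurability is needed.

### 4.2 Tabular POMDPs with unknown emissions

An unknown sensor from an exponential family can be treated as an extra transition that writes the observation into the state.

**Corollary 1.** *Fix the numbers $S,A,O$ of states, actions and observations, and let $d=S^2A+SO$. Consider time-homogeneous tabular POMDPs with a known initial state and unknown transition and emission matrices. The regret is $\tilde O(H^{d/4}\sqrt T)$, uniformly over all such POMDPs.*

*Proof.* Mix each row of both matrices with the uniform law, giving the latter weight $1/(2HT^2)$. This changes the law of the whole run by at most $1/T$ in total variation, and the regret by $O(1)$. Use the log-probabilities as parameters, with one-hot statistics. After rescaling to the unit ball, Assumption 1 holds with $B=\sqrt d\log(2HT^2\max\{S,O\})$. Apply Theorem 2(a) with horizon $2H$. ∎

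Since $\Pi$ is arbitrary, the same bound holds for memory-limited policies. It also holds for decentralized teams that pool their data between episodes.

### 4.3 Intermittent observation

If the state is seen every $w$ steps, the regret is nearly linear in $H$ for fixed $w$. The lower bounds of Theorem 4 also persist, with $(w-1)B^2$ in place of $I$, provided this is at least $1$.

To see this, run the random walk of Section 6 for $w-1$ steps. At step $w$, replace the state by the reward bit, using a kernel that does not depend on $\theta$, and keep it there. Hiding every second state therefore already rules out a bound polynomial in $d$ and $1/\varepsilon$.

## 5 PROOFS: THEOREMS 2 AND 5

Fix an embedding $\Phi$ of rank $D$, error $\varrho$ and size $K$.

**Step 1: Estimation and Optimism.** Let $Q^\theta_{j,b}$ be the conditional law of the actions and observations in block $b$ of episode $j$, given the observed past. Define the pseudometric

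$$\mathsf d_t(\theta,\theta')^2=\sum_{j<t}\sum_{b\le J}\int\Big(\sqrt{dQ_{j,b}^\theta}-\sqrt{dQ_{j,b}^{\theta'}}\Big)^2 .$$

Let $\theta_0$ be the point of $\Theta_0$ nearest to $\theta^\star$. Put $\Lambda_t(\theta)=\ell_t(\theta)-\ell_t(\theta_0)$.

Suppose first that the data come from $\theta_0$. Then both $\exp\Lambda_t(\theta)$ and $\exp\big(\frac12\Lambda_t(\theta)+\frac12\mathsf d_t(\theta,\theta_0)^2\big)$ are nonnegative supermartingales starting at one. By Ville's inequality and a union bound over $\Theta_0$, all of them stay below $e^{3dL}$, except with probability $2e^{-dL}\le1/(JT)$. On this event, for all $t$,

$$\theta_0\in\Theta_t,\qquad\mathsf d_t(\theta,\theta_0)^2\le9dL\quad\text{for all }\theta\in\Theta_t .\tag{6}$$

The KL divergence between $\theta^\star$ and $\theta_0$ in one block is at most $I\|\theta^\star-\theta_0\|^2/2$. By the choice of the net, their laws for the whole run are within $1/(JT)$ in total variation. Their values differ by at most $1/T$, and $\mathsf d_t(\theta_0,\theta^\star)\le1$.

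Hence (6) fails under $\theta^\star$ with probability at most $2/(JT)$. Since $\mathsf d_t^2\le2JT$ always,

$$\mathbb E\max_{\theta\in\Theta_t}\mathsf d_t(\theta,\theta^\star)^2\le24\,dL .\tag{7}$$

This holds however the policies are chosen. For Algorithm 1, optimism and (6) also give

$$\mathcal R(T)\le4+\mathbb E\sum_t\big(V_{\theta_t}^{\pi_t}-V_{\theta^\star}^{\pi_t}\big).$$

**Step 2: Linearization.** We use value targets, as in Ayoub et al. (2020). Let $x_{t,b}$ be the observed history of episode $t$ after $b$ blocks. Let $U_{t,b}(x)$ be the expected return under $(\theta_t,\pi_t)$ given such a history $x$. Define

$$F_{t,b}(\theta)=\int U_{t,b}(x_{t,b-1},y)\,Q_{t,b}^\theta(dy).$$

The block starts from an observed state, so $F_{t,b}$ is a test function with values in $[0,1]$.

We have $F_{t,b}(\theta_t)=U_{t,b-1}(x_{t,b-1})$, while $F_{t,b}(\theta^\star)$ is the conditional mean of $U_{t,b}(x_{t,b})$. Let $f_t$ be the average of the vectors representing $F_{t,1},\dots,F_{t,J}$, and let $v_t=\Phi(\theta_t)-\Phi(\theta^\star)$. Telescoping over blocks gives

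$$\mathbb E\big[V_{\theta_t}^{\pi_t}-V_{\theta^\star}^{\pi_t}\big]=J\,\mathbb E\langle f_t,v_t\rangle,\qquad\|f_t\|\le1,\qquad|\langle f_t,v_t\rangle|\le1 .$$

Total variation is at most the Hellinger distance used in $\mathsf d_t$. Therefore

$$\sum_{j<t}\langle f_j,v_t\rangle^2\le\mathsf d_t(\theta_t,\theta^\star)^2 .$$

**Step 3: A Backward Potential.** The vectors $v_t$ lie near a subspace of low dimension, but the $f_t$ need not. We therefore apply the elliptical potential argument (Abbasi-Yadkori et al., 2011) to the $v_t$, in reverse time.

**Lemma 1.** *Let each $v_t$ be a difference of two values of $\Phi$. Suppose $\|f_t\|\le1$ and $|\langle f_t,v_t\rangle|\le1$. Then for every $\lambda\ge1$,*

$$\sum_{t\le T}\langle f_t,v_t\rangle\le\Big(2\lambda T+\sum_{j<t\le T}\langle f_j,v_t\rangle^2\Big)^{1/2}\Big(D\log(1+4TK)+\frac{4T\varrho^2}\lambda\Big)^{1/2}.$$

*Proof.* Let $E$ be the subspace in the definition of the embedding. Work in the finite-dimensional span of $E$ and all the vectors. Put $\Sigma_j=\lambda\,\mathrm{Id}+\sum_{t\ge j}v_tv_t^\top$. Then

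$$\langle f_j,v_j\rangle\le\|f_j\|_{\Sigma_j}\|v_j\|_{\Sigma_j^{-1}},$$

and $\sum_j\|f_j\|_{\Sigma_j}^2$ is at most the first bracket. Also,

$$\|v_j\|_{\Sigma_j^{-1}}^2=1-\frac{\det\Sigma_{j+1}}{\det\Sigma_j}\le\log\frac{\det\Sigma_j}{\det\Sigma_{j+1}} .$$

These terms sum to at most $\log\det(\Sigma_1/\lambda)$.

We split this determinant along $E\oplus E^\perp$, in the manner of Vakili et al. (2021). By Fischer's inequality, it is at most the product of the determinants of the two diagonal blocks. The block on $E$ contributes at most $D\log(1+4TK)$ to the logarithm. The block on $E^\perp$ contributes at most $4T\varrho^2/\lambda$, since $\log(1+u)\le u$. The Cauchy–Schwarz inequality finishes the proof. ∎

Taking $\lambda=dL$ and using (7) and Jensen's inequality, we obtain

$$\mathcal R(T)\le4+CJ\Big(\sqrt{dLDT\log(1+4TK)}+T\varrho\Big).$$

**Step 4: Choice of the Embedding.** Theorem 2(b) now follows from Theorem 1(b).

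For Theorem 2(a), take $\delta=\min\{1/(2+2B),\sqrt{L/I}\}$, so that $k=\lceil8L/\delta\rceil$. If $D_k>T$ the claim is trivial. Otherwise (2) gives $D_j^3\le e^{3Lj/k}\le e^{j\delta}$ for $j>k$. Since $I\delta^2\le L$ and $1/\delta\le e^L$,

$$\varrho^2\le8e^{3L}e^{-k\delta}/\delta\le8e^{-4L}\le T^{-2},\qquad K\le2e^{4L}+1 .$$

This proves Theorem 2. ∎

**Proof of Theorem 5(a).** Given the past, $\theta_t$ and $\theta^\star$ have the same law. The Bayes regret is therefore at most $1+\mathbb E\sum_t(V_{\theta_t}^{\pi_t}-V_{\theta^\star}^{\pi_t})$.

Let $\hat\theta_t$ maximize $\ell_t$ over $\Theta_0$. The triangle inequality and (7) give

$$\mathbb E\,\mathsf d_t(\theta_t,\theta^\star)^2\le4\,\mathbb E\,\mathsf d_t(\hat\theta_t,\theta^\star)^2\le96\,dL .$$

Steps 2–4 then apply unchanged. ∎

**Proof of Theorem 5(b).** Given $\pi_1,\dots,\pi_{t-1}$, let $W_t$ be the supremum of $\mathrm{TV}_\pi(\theta,\theta')$ over $\pi\in\Pi$ and over pairs in $\Theta_0$ satisfying $\sum_{j<t}\mathrm{TV}_{\pi_j}(\theta,\theta')^2\le9dL$. Choose $(\pi_t,\theta_t,\theta_t')$ within $1/T$ of this supremum. No data are used.

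Apply Lemma 1 with $v_t=\Phi(\theta_t)-\Phi(\theta_t')$ and with $f_t$ representing an event that attains $\mathrm{TV}_{\pi_t}(\theta_t,\theta_t')$. This gives $\sum_tW_t\le C\overline{\mathcal R}$. Since $W_t$ is non-increasing, $W_{T+1}\le C\overline{\mathcal R}/T$.

On the event (6), the pair $(\hat\theta,\theta_0)$ is admissible in the definition of $W_{T+1}$. The failure event and the passage from $\theta_0$ to $\theta^\star$ add at most $3/T$. ∎

## 6 PROOFS: THEOREMS 3 AND 4

**Step 1: Reduction to a Bandit.** Let $X\sim\mathcal N(\sqrt I\theta,\mathrm{Id})$, as in (5). A *needle system* of size $N$ and height $\alpha$ consists of points $\theta_1,\dots,\theta_N$ in the unit ball and functions $r_u$ with $|r_u|\le1$ such that

$$\mathbb E_{\theta_u}r_u(X)\ge\alpha,\qquad\mathbb E_{\theta_v}r_u(X)=0\quad\text{for }v\ne u .$$

By scaling, the diagonal values can all be made equal to any number in $(0,\alpha]$.

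Consider the walk $s_1=0$, $s_{h+1}=s_h+B\theta+\zeta_h$ in $\mathbb R^d$, with standard normal noise. It has the form (1) with $\xi=Bs'$, and $X=s_{H+1}/\sqrt H$ has the law above. The action set is $\{1,\dots,N\}$. The sensor is blank until the last step, when it emits a bit with mean $(1+r_{a_H}(X))/2$. This bit is the return.

For any $\Delta\le\min\{\alpha/2,1/4\}$ we obtain a Bernoulli bandit with one arm of mean $1/2+\Delta$ and all others of mean $1/2$. By Auer et al. (2002, Theorem A.2), every algorithm has regret at least $\Delta T(1-1/N-2\Delta\sqrt{T/N})$ for some position of the good arm. Hence, for $N\ge2$,

$$\text{minimax regret}\ \ge\ \Delta T/4\qquad\text{whenever }T\le N/(64\Delta^2).\tag{8}$$

Taking $\Delta=5\varepsilon$, a system of height $10\varepsilon$ gives $T^\star(\varepsilon)\ge N/(1600\,\varepsilon^2)$.

**Step 2: Four Needle Systems.**

**Lemma 2.** *The following needle systems exist.*

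1. *For $\Omega>0$, one on the points of $(\pi/\Omega)\mathbb Z^d$ in the unit ball, with height $e^{-d\Omega^2/(2I)}$.*
2. *For an integer $s\ge1$, one of size $\binom{d-1+s}{s}$ and height $(a/11)^s$, where $a=\min\{1,\sqrt{I/s}\}$.*
3. *One of size at least $(I/(16d))^{d/2}$ and height $1/2$.*
4. *For an integer $1\le s\le\min\{d,I\}/64$, one of size at least $\lfloor d/s\rfloor^{s/3}$ and height $3/8$.*

System 1 adapts the band-limited bumps of Scarlett et al. (2017). System 4 inverts a noise operator, as in population recovery (De et al., 2016). Related powers of $d$ arise in ridge bandits (Rajaraman et al., 2024).

*Proof of 1.* Let $\omega$ be uniform on $[-\Omega,\Omega]^d$ and let $\alpha$ be the stated height. Set

$$r_u(x)=\alpha\,\mathbb E_\omega\Big[e^{\|\omega\|^2/(2I)}\cos\big(\omega^\top(x/\sqrt I-\theta_u)\big)\Big].$$

Then $|r_u|\le1$ and $\mathbb E_\theta r_u=\alpha\prod_i\mathrm{sinc}\big(\Omega(\theta-\theta_u)_i\big)$, where $\mathrm{sinc}\,y=\sin y/y$. This vanishes at every other lattice point.

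*Proof of 2.* Index the points by $u\in\mathbb N^d$ with $\sum_iu_i=s$, and put $\sqrt I\theta_u=a(\sqrt{u_i})_i$. Let $g_0=1$ and

$$g_m(z)=e^{-m/2}\prod_{l=0}^{m-1}\sin\frac{z-a\sqrt l}{\sqrt m}.$$

This is a combination of waves $e^{i\omega z}$ with $|\omega|\le\sqrt m$, whose coefficients have total modulus at most $e^{-m/2}$. Multiply each coefficient by $e^{\omega^2/2}$ and take the real part. The resulting function $\rho_m$ satisfies $|\rho_m|\le1$ and has mean $g_m(z)$ under $\mathcal N(z,1)$.

Set $r_u(x)=\prod_i\rho_{u_i}(x_i)$. If $v\ne u$, then $v_i<u_i$ for some $i$, so $\mathbb E_{\theta_v}r_u=0$. For the height, use $\sin y\ge0.84\,y$ on $[0,1]$ and $1-\sqrt{l/m}\ge(m-l)/(2m)$:

$$g_m(a\sqrt m)\ge e^{-m/2}(0.84\,a)^m\frac{m!}{(2m)^m}\ge(a/11)^m .$$

Multiplying over the coordinates gives $(a/11)^s$.

*Proof of 3.* Let the points $\sqrt I\theta_u$ form a maximal $4\sqrt d$-separated set in the ball of radius $\sqrt I$. Comparing volumes gives the size. The index $\hat u(X)$ of the nearest point is correct with probability at least $3/4$, by Markov's inequality.

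The matrix $\mathsf M_{vu}=\mathbb P_{\theta_v}(\hat u=u)$ is therefore within $1/2$ of the identity in the $\ell_\infty$ operator norm. So the entries of $\mathsf M^{-1}$ have modulus at most $2$. Take $r_u(x)=\frac12(\mathsf M^{-1})_{\hat u(x),u}$.

*Proof of 4.* Put $Q=\lfloor d/s\rfloor\ge64$ and label $sQ$ of the coordinates by $[s]\times[Q]$. Greedy selection gives a code in $[Q]^s$ whose words pairwise agree in at most $s/2$ places. Its size is at least $Q^{s/2}2^{-s}\ge Q^{s/3}$. For a codeword $u$, let $\sqrt I\theta_u=8\sum_ie_{i,u_i}$.

Consider the bits $b_i=\mathbf 1\{X_{i,u_i}>4\}$. Under $\theta_v$, they equal the bits $y_i=\mathbf 1\{u_i=v_i\}$ flipped independently with a common probability $q<2^{-12}$. Let $\mathsf N$ be this noise operator. Its inverse has $\ell_\infty$ operator norm $(1-2q)^{-s}\le2^s$.

The probability of at least $s/4$ flips is at most $2^sq^{s/4}\le4^{-s}$. Writing $|\cdot|$ for Hamming weight, put

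$$\chi(b)=\mathbf 1\{|b|\ge3s/4\},\qquad\gamma(y)=\mathsf N\chi(y)\,\mathbf 1\{|y|\le s/2\}.$$

Then $0\le\gamma\le4^{-s}$, so $r_u=\frac12(\chi-\mathsf N^{-1}\gamma)(b)$ is bounded by one. Its mean is zero when $|y|\le s/2$, and at least $3/8$ when $v=u$. ∎

**Step 3: Proof of Theorem 3.** Here constants depend on $d$ and $B$. In the stated range, $L\le C\log T$ and the degree in Theorem 2(a) is at most $C\sqrt{H\log T}$. This gives the upper bound.

For the lower bound, use system 1 with $\Omega^2=I\log T/(4d)$. It has height $T^{-1/8}$ and size $N\asymp(H\log T)^{d/2}$. Since $H\le T^{1/d}$, the gap $\Delta=\frac18\sqrt{N/T}$ is admissible for large $T$. Then (8) gives regret at least $\sqrt{NT}/32$. ∎

**Step 4: Upper Bounds in Theorem 4.** For $k'\ge2I$, the tail $\sum_{j>k'}I^j/j!$ is at most $(eI/k')^{k'}$. If this is at most $c\varepsilon^2$, Theorem 2(b) yields

$$T^\star(\varepsilon)\le C\varepsilon^{-2}\,d\,D_{k'}\big(I+\log(dD_{k'}/\varepsilon)\big)^2 .\tag{9}$$

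For (a), take $k'=C'k$ with $C'$ a large integer. Then $\log(k'/(eI))\ge\frac12\log(e+\ell/I)$, so the tail is at most $e^{-C'\ell/2}$. By (2), $D_{k'}\le D_k^{C'}$. The other factors in (9) are bounded by powers of $D_k$, because $d,k,I\le D_k$ and $\ell\le Ck^2$.

For (b), fix $\eta\in(0,1)$ and take $k'=\lceil(1+\eta)k\rceil$. The tail bound is $\varepsilon^{2+2\eta+o(1)}$, and $D_{k'}\le D_k^{k'/k}$. Since both $d$ and $k$ tend to infinity, $d+k=D_k^{o(1)}$. Thus (9) gives $\varepsilon^2T^\star\le D_k^{1+\eta+o(1)}$.

**Final Step: Lower Bounds in Theorem 4.** For (b), use system 2 with $s=\lfloor(1-\eta)k\rfloor$. Its height is $\varepsilon^{1-\eta+o(1)}$, which eventually exceeds $10\varepsilon$. By (2), its size is

$$\frac d{d+s}\,D_s\ge D_k^{1-\eta-o(1)} .$$

Letting $\eta\to0$ proves (b).

For (a), put $k_1=\ell/\log(e+\ell/I)$ and $s=\max\{1,\lfloor k_1/6\rfloor\}$. If $s=1$, system 2 has height $1/11$. Otherwise its height is at least $\exp(-3s\log(e+\ell/I))\ge\sqrt\varepsilon$. In both cases the height is at least $10\varepsilon$. Since $d\ge2$, the size is at least $\prod_{i\le s}(1+d/(2i))\ge D_s^{1/2}$.

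We next find a system of height at least $1/11$ and size at least $D_{\lceil I\rceil}^{\,c}$. Let $m=\min\{d,I\}$, so that

$$\log D_{\lceil I\rceil}\le Cm\log\big(1+\max\{d,I\}/m\big).$$

There are three cases.

- If $I\ge256d$, system 3 has size at least $(I/d)^{d/4}$.
- If $I<256d$ and $m\ge64$, system 4 with $\lfloor m/64\rfloor$ blocks has size at least $(1+d/m)^{m/384}$.
- If $I<256d$ and $m<64$, then $D_{\lceil I\rceil}\le d^C$, and system 2 of order one has size $d$.

Finally, $k\le14\max\{s,\lceil I\rceil\}$. By (2), the larger of our two systems has size at least $D_k^{\,c}$. Inequality (8) completes the proof. ∎

## 7 CONCLUDING REMARKS

Exponential family dynamics give $\tilde O(\sqrt T)$ regret in fixed dimension, whatever the known sensor hides. In the worst case, the number of parameters is replaced by the dimension of a space of polynomials in them. The degree of these polynomials is set by the target accuracy and by the Fisher information accumulated between two observations of the state.

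Three questions remain open. The bounds of Theorem 3 differ by a factor $\log T$. For non-Gaussian families our bound is exponential in $d$, and we do not know whether a quasi-polynomial bound holds at fixed $I$, even for logistic transitions. Finally, the lower bounds use action sets that grow with the problem, so small action sets may permit better rates.
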